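# Sparse change-point detection via online mirror descent: a cube-root law for the delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Xie, Xie and Xu build adaptive CUSUM and Shiryaev–Roberts procedures from online mirror descent, and encode sparsity by projecting onto a convex set. We determine how much this can achieve for a sparse shift of fixed size in the mean of $\mathcal N(0,I_d)$, where their estimator is projected gradient descent. Let the threshold satisfy $3\log d\le b\le\sqrt d$. For every closed convex set and all deterministic nonincreasing step-sizes in $(0,1]$, some one-coordinate shift has delay at least $(bd)^{1/3}d^{-o(1)}$. The same holds for deterministic time-varying convex constraints and penalties. Conversely, a constant step-size and an $\ell_1$ ball of radius of order $(bd)^{1/3}$ give delay $O((bd)^{1/3})$. With the threshold $b=\log\gamma$ for average run length $\gamma$, first-order optimality is attainable when $\log\gamma\gg\sqrt d$ and impossible when $3\log d\le\log\gamma\le d^{1/2-\varepsilon}$. Other procedures attain it as soon as $\log\gamma\gg\log d$.

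## 1. Introduction

A sequential change-point procedure monitors a data stream and should raise an alarm soon after the distribution changes, while rarely raising one before. When the post-change parameter is unknown, it can be replaced in the likelihood ratio by an estimate computed from earlier samples.

Cao, Xie, Xie and Xu [1] compute this estimate by online mirror descent (OMD). Each new sample produces one gradient step and one projection onto a convex set $\Gamma$. In fixed dimension, their analysis gives a delay within $O(\log\log\gamma)$ of the optimum at average run length (ARL) $\gamma$. We ask what the method can do when the dimension $d$ is large and its design is chosen as well as possible.

### 1.1. Motivation: What can the projection buy?

The set $\Gamma$ is how structural knowledge enters the method. Without it, the Gaussian regret bound in [1] is of order $d\log t$. For a sparse shift, [1] takes $\Gamma$ to be an $\ell_1$ ball and reports a clear gain for adaptive CUSUM at $d=20$.

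One might therefore hope that a good convex set replaces $d$ by $\log d$, as it does in offline estimation. A bad example for one set would not settle the matter, since another set or step-size schedule might succeed. We need a lower bound over all of them.

### 1.2. Application scenario: One affected sensor among many

Suppose that one of $d$ independent Gaussian sensors acquires a mean $\mu$. Running a CUSUM at each sensor gives a delay of order $\log\gamma+\log d$, which is logarithmic in $d$ when, say, $\gamma=d^3$. With threshold $\log\gamma$, the best worst-case delay of the OMD procedures in this example turns out to be $d^{1/3+o(1)}$.

### 1.3. Contributions

All results concern Gaussian mean shifts of fixed size, with $d\to\infty$ and deterministic nonincreasing step-sizes in $(0,1]$.

First, we prove the delay lower bound $(bd)^{1/3}d^{-o(1)}$ for thresholds $3\log d\le b\le\sqrt d$ (Theorem 1). The convex set need not be symmetric or bounded. It may change at every step, or be replaced by a convex penalty.

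Second, we show that the exponent is exact (Theorem 2). The matching design uses an $\ell_1$ ball whose radius grows polynomially in $d$, although the shift has bounded $\ell_1$ norm. Together, the two theorems place the transition to first-order optimality at $\log\gamma=d^{1/2+o(1)}$.

Third, for the Shiryaev–Roberts version with a fixed set and no window, calibrating a threshold $b\ge1$ to the exact ARL does not change the exponent when $300\log d\le\log\gamma\le\sqrt d$ (Theorem 3).

### 1.4. Literature and related work

Non-anticipating estimators were introduced for testing by Robbins and Siegmund [2] and developed for change-point detection by Lorden and Pollak [3]. Minimax lower bounds in fixed dimension are given in [4,5]. Later procedures use sliding windows [6] or mixtures of predictive distributions [7]. For sparse changes, Wang and Mei [8] plug in thresholded sample means, and [9,10] obtain delays with at most polylogarithmic dependence on $d$. The obstruction found here therefore belongs to the update rule, and not to the detection problem.

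The closest lower bounds come from online learning. Levy and Duchi [11] show that preconditioned gradient methods can lose a factor $\sqrt{d/\log d}$ against comparators in an $\ell_1$ ball. Their bound concerns updates without projection. Polynomial lower bounds for sparse targets are also known for rotation-invariant algorithms [12,13]. A general convex projection is neither linear nor rotation-invariant, so those results do not cover it. Separations between mirror maps on particular feasible sets appear in [14]. Xiao [15] observed that dual averaging produces sparser iterates than stochastic proximal gradient steps. Duchi and Ruan [16] showed that projected stochastic gradient descent can fail to identify active constraints. To our knowledge, the best performance over all convex constraints had not been determined, either for detection or for cumulative estimation error.

Our proof borrows three ideas. Bessel's inequality over orthogonal alternatives is familiar from statistical query lower bounds [17]. Absorbing a displacement into later Gaussian noise is the mechanism of privacy amplification by iteration [18]. Comparing a recursion with copies that forget the remote past is standard for dependent sequences; see, e.g., [19].

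## 2. Preliminaries

The observations $X_1,X_2,\ldots$ are independent, with law $\mathcal N(0,I_d)$ up to time $\nu$ and $\mathcal N(\theta,I_d)$ afterwards. We write $\mathbb P_{\theta,\nu}$ for this measure, $\mathbb P_\infty$ when there is no change, and $\|\cdot\|$ for the Euclidean norm. Fix $0<\mu\le A$ and let
$$\Theta=\{\theta\in\mathbb R^d:\|\theta\|=\mu,\ \|\theta\|_1\le A\}.$$
This class contains the one-coordinate shifts $\theta_j=\mu e_j$, $1\le j\le d$. If $A=\mu\sqrt s$, it contains every $s$-sparse shift of norm $\mu$.

### 2.1. One-sample update schemes

For this family, Algorithm 1 of [1] starts from $\hat\theta_0=0$ and computes
$$\hat\theta_t=\Pi_t\big((1-\eta_t)\hat\theta_{t-1}+\eta_tX_t\big),\tag{1}$$
where every $\Pi_t$ is the Euclidean projection onto one closed convex set $\Gamma$. We call this an *OMD scheme*. Throughout, the step-sizes are deterministic and satisfy $1\ge\eta_1\ge\eta_2\ge\cdots>0$.

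More generally, a *proximal scheme* is (1) with
$$\Pi_t(y)=\arg\min_x\{\psi_t(x)+\tfrac12\|x-y\|^2\},$$
where the $\psi_t$ are deterministic closed proper convex functions. This includes time-varying constraints and soft-thresholding after each gradient step. A scheme may depend on $d$, $\mu$, $A$ and the threshold.

### 2.2. Sequential change-point detection

For each $k$, let $\hat\theta_{k,k-1}=0,\hat\theta_{k,k},\hat\theta_{k,k+1},\ldots$ be the *run* obtained by applying (1) to $X_k,X_{k+1},\ldots$. Define
$$\log\Lambda_{k,t}=\sum_{i=k}^t\Big(\langle\hat\theta_{k,i-1},X_i\rangle-\tfrac12\|\hat\theta_{k,i-1}\|^2\Big),\qquad\Lambda_t=\Lambda_{1,t}.$$
The one-sided test, adaptive CUSUM (ACM) and adaptive Shiryaev–Roberts (ASR) procedures are
$$\tau(b)=\inf\{t:\log\Lambda_t\ge b\},$$
$$T_{\rm ACM}(b)=\inf\Big\{t:\max_{k\le t}\Lambda_{k,t}>e^b\Big\},\qquad T_{\rm ASR}(b)=\inf\Big\{t:\sum_{k\le t}\Lambda_{k,t}>e^b\Big\}.$$
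Both detection procedures have $\mathbb E_\infty T\ge e^b$ [1, Lemma 2], and [1] sets $b=\log\gamma$.

We measure delay by
$$\mathcal D(T)=\sup_{\theta\in\Theta}\sup_{\nu\ge0}\mathbb E_{\theta,\nu}[T-\nu\mid T>\nu].$$
Even when $\theta$ is known, $\mathbb E_\infty T\ge\gamma$ implies [4]
$$\mathcal D(T)\ge(1-o(1))\,2\log\gamma/\mu^2,\qquad\gamma\to\infty.\tag{2}$$
This is uniform in $d$, since directions orthogonal to $\theta$ carry only independent noise. A procedure attaining (2) is *first-order optimal*.

## 3. The cube-root law for one-sample update schemes

### 3.1. Lower bound for every convex constraint

Our main result is the following.

**Theorem 1 (Lower bound).** *Fix $\varepsilon\in(0,1/3]$. Let $3\log d\le b\le\sqrt d$ and $n=\lfloor d^{-\varepsilon}(bd)^{1/3}\rfloor$. Let $T$ be $\tau(b)$, $T_{\rm ACM}(b)$ or $T_{\rm ASR}(b)$, built from any proximal scheme. As $d\to\infty$, uniformly in $b$ and in the scheme,*
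$$\frac1d\sum_{j=1}^d\mathbb P_{\theta_j,0}(T\le n)\to0.$$
*In particular, $\max_j\mathbb E_{\theta_j,0}T\ge(1-o(1))\,n$.*

Window-limited versions have smaller statistics, so the theorem covers them too.

Here is the idea behind the exponent. An update that moves by $r$ on average in response to each possible shift must also let through noise of squared norm about $r^2d$. Convexity prevents later steps from amplifying the response. Over $n$ steps, the log-likelihood ratio thus gains about $n^2r$ and loses about $nr^2d$. The best $r$ leaves $n^3/d$, which has to exceed $b$.

The proof must also handle the $n$ competing runs, since a first-moment bound for each would lose a factor $n$. It shows that the coordinates to which a run can respond quickly belong, with sufficiently high probability, to one small deterministic set shared by all runs. Large early steps need a separate change of measure.

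### 3.2. Example: An oversized $\ell_1$ ball attains the bound

**Theorem 2 (Upper bound).** *Let $T$ be $T_{\rm ACM}(b)$ or $T_{\rm ASR}(b)$. An OMD scheme with a constant step-size $\eta$ and $\Gamma=\{x:\|x\|_1\le R\}$ can be chosen to achieve each of the following.*

*(i) For all large $d$ and all $b\ge1$, $\mathcal D(T)\le C\big(b+(bd)^{1/3}\big)$, where $C=C(\mu,A)$. For $b\le\sqrt d$, the choice is $\eta\asymp(b/d^2)^{1/3}$ and $R\asymp(bd)^{1/3}$.*

*(ii) If $d\to\infty$ and $b/\sqrt d\to\infty$, then $\mathcal D(T)\le(1+o(1))\,2b/\mu^2$.*

The radius is a large constant times $\eta d$, the order of the $\ell_1$ norm of one noise increment. The projection then removes, on average, a small multiple of $\eta$ from each coordinate per step. Unaffected coordinates stay of size $\eta$, while the affected ones can grow.

Combining Theorems 1 and 2 with (2) gives the best performance of the method.

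**Corollary 1 (Best attainable delay).** *Let $\mathcal D^*$ be the infimum of $\mathcal D(T_{\rm ACM}(\log\gamma))$ over OMD schemes. As $d\to\infty$,*
$$\mathcal D^*=\begin{cases}(d\log\gamma)^{1/3}\,d^{o(1)},&3\log d\le\log\gamma\le\sqrt d,\\[2pt](1+o(1))\,2\log\gamma/\mu^2,&\log\gamma/\sqrt d\to\infty.\end{cases}$$
*The same holds for ASR, and for the infimum over proximal schemes.*

When $3\log d\le\log\gamma\le d^{1/2-\varepsilon}$, every such procedure therefore exceeds (2) by a factor of at least $d^{2\varepsilon/3-o(1)}$.

**Remark 1.** The loss comes from feeding the projected estimate back into the recursion. For comparison, keep the sample mean $\bar X_t$ and let $\hat\theta_t$ be its projection onto the $\ell_1$ ball of radius $A$, in the spirit of [8,15]. The standard bound
$$\|\hat\theta_t-\theta\|^2\le\langle\hat\theta_t-\theta,\bar X_t-\theta\rangle\le2A\|\bar X_t-\theta\|_\infty$$
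gives $\mathbb E_{\theta,0}|\log\Lambda_n-n\mu^2/2|=O(\sqrt{n\log d})$. By (A9) below, this estimator gives first-order optimal detection whenever $\log\gamma\gg\log d$.

### 3.3. Calibrated thresholds and cumulative error

In practice the threshold is often calibrated by simulation, and it may then be smaller than $\log\gamma$. For ASR this does not remove the obstruction.

**Theorem 3 (Calibrated ASR).** *Fix $\varepsilon\in(0,1/3]$. Let $d$ be large and $300\log d\le\log\gamma\le\sqrt d$. Let $T=T_{\rm ASR}(b')$ be built from any OMD scheme, without a window, with any threshold $b'\ge1$. If $\mathbb E_\infty T\ge\gamma$, then*
$$\max_j\mathbb E_{\theta_j,0}T\ge d^{-\varepsilon}(d\log\gamma)^{1/3}.$$

The same arguments show when a scheme begins to learn a sparse mean. Put
$$\mathcal L_N=\sup_{\theta\in\Theta}\sum_{t=1}^N\mathbb E_{\theta,0}\|\hat\theta_t-\theta\|^2.$$
The constant estimate $0$ has $\mathcal L_N=\mu^2N$.

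**Corollary 2 (Cumulative error).** *Fix $\varepsilon\in(0,1/2)$ and let $d\to\infty$. If $\log d\ll N\le d^{1/2-\varepsilon}$, every proximal scheme has $\mathcal L_N\ge(1-o(1))\mu^2N$. If $N\gg\sqrt d$, some OMD scheme has $\mathcal L_N=o(N)$.*

## 4. Conclusion

For sparse Gaussian shifts of fixed size and thresholds $3\log d\le b\le\sqrt d$, the best delay of the procedures in [1] is $(bd)^{1/3}$, up to a factor $d^{o(1)}$. This is compatible with their fixed-dimension theory, and it limits how far that theory can be made uniform in $d$.

We have not determined whether the factor $d^{o(1)}$ is needed. For ACM, the lower bound is in terms of the threshold, and we have not proved the analogue of Theorem 3. Data-dependent step-sizes, nonconvex updates and non-Euclidean mirror maps lie outside the class studied here.

## Appendix A. Proofs

Throughout, $d$ is large. Constants $C,c$ depend only on fixed parameters such as $\mu,A,\varepsilon$. Put $a_t=1-\eta_t$ and $\kappa=e^{\mu^2}-1$. Let $Z,Z_1,Z_2,\ldots$ be i.i.d. $\mathcal N(0,I_d)$ under $\mathbb P$, with $\mathcal F_t=\sigma(Z_1,\ldots,Z_t)$. Inequalities between vectors are coordinatewise.

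By monotonicity of the subdifferential, proximal maps are firmly nonexpansive. That is, if $u=y-y'$ and $w=\Pi_t(y)-\Pi_t(y')$, then
$$\|w\|^2\le\langle u,w\rangle,\qquad\text{equivalently}\qquad\|w\|^2+\|u-w\|^2\le\|u\|^2.\tag{A1}$$

We first prove four lemmas for Theorem 1. In them, $b$ and $n$ are as in that theorem and $\delta=\varepsilon/4\le1/12$, so that
$$n\le d^{1/2-4\delta},\qquad n^3/d\le b\,d^{-12\delta}.\tag{A2}$$
Define the mean response of step $t$ to the $j$th shift by
$$m_t^j(x)=\mathbb E\big[\Pi_t(a_tx+\eta_tZ+\eta_t\theta_j)-\Pi_t(a_tx+\eta_tZ)\big].$$

**Lemma 1 (Response requires noise).** *For all $x,x'$,*
$$\sum_j\|m_t^j(0)\|^2\le\kappa\,\mathbb E\|\Pi_t(\eta_tZ)\|^2,$$
$$\sum_j\|m_t^j(x)-m_t^j(x')\|^2\le\kappa\Big(\|x-x'\|^2-\mathbb E\|\Pi_t(a_tx+\eta_tZ)-\Pi_t(a_tx'+\eta_tZ)\|^2\Big).$$

*Proof.* The variables $\exp(\langle\theta_j,Z\rangle-\mu^2/2)-1$ are orthogonal and have second moment $\kappa$. Bessel's inequality, applied to each coordinate of a square-integrable map $F$, gives
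$$\sum_j\|\mathbb EF(Z+\theta_j)-\mathbb EF(Z)\|^2\le\kappa\,\mathbb E\|F(Z)\|^2.$$
For the first claim take $F(z)=\Pi_t(\eta_tz)$. For the second take
$$F(z)=\Pi_t(a_tx+\eta_tz)-\Pi_t(a_tx'+\eta_tz)-a_t(x-x')$$
and use (A1). ∎

**Lemma 2 (Independent blocks with a budget).** *Let $B>0$. Let $(Y_i,\xi_i)$, $1\le i\le N$, be independent pairs with $Y_i\ge0$, $\xi_i\in[0,\infty)^d$ and*
$$\mathbb E[\|\xi_i\|^2;Y_i\le B]\le\kappa\,\mathbb E[Y_i;Y_i\le B].$$
*There are a deterministic vector $M\ge0$ and a random vector $W\ge0$ with*
$$\|M\|^2\le CNB\log d,\qquad\mathbb E\|W\|^2\le CB\log d,$$
*such that, with probability at least $1-d^{-4}$, we have $\sum_{i\le m}\xi_i\le M+W$ for every $m$ satisfying $\sum_{i\le m}Y_i\le B$.*

*Proof.* Put $Y_i'=Y_i1\{Y_i\le B\}$ and $\xi_i'=\xi_i1\{Y_i\le B\}$. Let $i^*$ be the first index at which $\sum_{i\le i^*}\mathbb EY_i'\ge2B(1+4\log d)$, or $N$ if this level is never reached. In both cases $\sum_{i\le i^*}\mathbb EY_i'\le B(3+8\log d)$.

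If the level is reached, then $e^{-u}\le1-u/2$ on $[0,1]$ gives
$$\mathbb P\Big(\sum_{i\le i^*}Y_i'\le B\Big)\le e\prod_{i\le i^*}\mathbb Ee^{-Y_i'/B}\le d^{-4}.$$
So, except with probability $d^{-4}$, every $m$ within the budget has $m\le i^*$ and $\sum_{i\le m}\xi_i\le\sum_{i\le i^*}\xi_i'$.

Let $M$ be the mean of the last sum, and $W$ the coordinatewise absolute value of its deviation from $M$. Cauchy–Schwarz gives $\|M\|^2\le N\sum_{i\le i^*}\mathbb E\|\xi_i'\|^2$. Independence gives $\mathbb E\|W\|^2\le\sum_{i\le i^*}\mathbb E\|\xi_i'\|^2$. The hypothesis now yields both bounds. ∎

Let $z_0=0$ and $z_t=\Pi_t(a_tz_{t-1}+\eta_tZ_t)$ be a run on pure noise. For a level $v>0$, define
$$\zeta=n\wedge\inf\Big\{t:\sum_{i\le t}\|z_i\|^2>4v\Big\},\qquad S_j=\sum_{t=1}^{\zeta}\|m_t^j(z_{t-1})\|.$$
In the next lemma, the bound on the random part is smaller than that on the deterministic part by a factor $n$. This pays for the union bound over runs.

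**Lemma 3 (Total response).** *Suppose $\|\Pi_t(y)\|^2\le v$ for all $t,y$. There are a deterministic $M\ge0$ and a random $W\ge0$ in $\mathbb R^d$ with*
$$\|M\|^2\le Cnv\log^4d,\qquad\mathbb E\|W\|^2\le Cv\log^4d,$$
*such that $S_j\le M_j+W_j$ for all $j$, with probability at least $1-d^{-2}$.*

*Proof.* We have $\sum_{t<\zeta}\|z_t\|^2\le4v$ and $\sum_{t\le\zeta}\|z_t\|^2\le5v$. Let $z_{s,t}$, $t\ge s$, be the trajectory reset to $0$ at time $s$ and then driven by the same $\Pi_t,\eta_t,Z_t$. It depends only on $Z_{s+1},\ldots,Z_t$, and nonexpansiveness gives
$$\|z_{s,t}\|\le\|z_t\|+\|z_s\|.\tag{A3}$$

Let $L=\lceil\log_2n\rceil$ and $B=20(L+1)v$. For an offset $\omega\in\{0,\ldots,2^L-1\}$, define the nested grids
$$G_i=\{0\}\cup\{1\le s<n:s\equiv\omega\ (\mathrm{mod}\ 2^i)\}\quad(0\le i\le L),\qquad G_{L+1}=\{0\}.$$
Let $g_i(t)$ be the last point of $G_i$ not exceeding $t$. For $0\le t<n$ we have $z_{g_0(t),t}=0$ and $z_{g_{L+1}(t),t}=z_t$. Hence
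$$\|m_{t+1}^j(z_t)\|\le\|m_{t+1}^j(0)\|+\sum_{i=0}^L\big\|m_{t+1}^j(z_{g_{i+1}(t),t})-m_{t+1}^j(z_{g_i(t),t})\big\|.\tag{A4}$$
We sum (A4) over $t<\zeta$ and apply Lemma 2 to each of its $L+2$ terms.

For the first term, take $Y_t=\|\Pi_t(\eta_tZ_t)\|^2\le B$ and the deterministic vector $\xi_t=(\|m_t^j(0)\|)_j$. Lemma 1 gives the hypothesis of Lemma 2, and (A3) gives $\sum_{t\le\zeta}Y_t\le18v\le B$.

Now fix a level $i$. For $q\in G_i\setminus G_{i+1}$, let $q^-$ and $q^+$ be its neighbours in $G_i\cup\{n\}$. Then $q^-\in G_{i+1}$ and $q^+-q\le2^i$. The level-$i$ term vanishes unless $q\le t<q^+$ for some such $q$. Put
$$Y_q=2^i\|z_{q^-,q}\|^2,\qquad(\xi_q)_j=\sum_{q\le t<q^+}\|m_{t+1}^j(z_{q^-,t})-m_{t+1}^j(z_{q,t})\|.$$
These pairs use the noise in disjoint intervals $(q^-,q^+]$, so they are independent. Apply Cauchy–Schwarz in $t$ and then the second inequality of Lemma 1. The resulting sum telescopes, giving
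$$\mathbb E[\|\xi_q\|^2\mid\mathcal F_q]\le2^i\kappa\|z_{q^-,q}\|^2=\kappa Y_q.$$
Since $Y_q$ is $\mathcal F_q$-measurable, Lemma 2 applies.

Only blocks with $q<\zeta$ contribute to $S_j$. By (A3),
$$\sum_{q<\zeta}Y_q\le2^{i+1}\sum_{s\in G_i,\ s<\zeta}\|z_s\|^2.$$
Each $1\le s<n$ lies in $G_i$ for a fraction $2^{-i}$ of the offsets, so the right side averages to at most $8v$ over $\omega$. On every sample path, Markov's inequality therefore shows that at least half of the offsets respect the budget $B$ at all levels simultaneously.

For each $\omega$, let $M^\omega$ and $W^\omega$ be the sums of the $L+2$ vectors supplied by Lemma 2. All the exceptional events together have probability at most $2^L(L+2)d^{-4}\le d^{-2}$. Outside them, $S\le M^\omega+W^\omega$ for at least half of the offsets. The vectors are nonnegative, so we may take
$$M=2^{1-L}\sum_\omega M^\omega,\qquad W=2^{1-L}\sum_\omega W^\omega.$$
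The norm bounds follow from the triangle inequality. ∎

**Lemma 4 (One run).** *For $v\ge b$, let $p_j(v)$ be the $\mathbb P_{\theta_j,0}$-probability that, for some $m\le n$,*
$$\sum_{t\le m}\|\hat\theta_t\|^2\le v\qquad\text{and}\qquad\sum_{t\le m}\langle\theta_j,\hat\theta_t\rangle\ge v/16.\tag{A5}$$
*Then $d^{-1}\sum_j\min\{1,np_j(v)\}\le d^{-\delta}$.*

*Proof.* **Step 1: Truncation.** Add to each $\psi_t$ the convex indicator of the ball $\{\|x\|^2\le v\}$. If the sum is identically infinite, use the indicator of $\{0\}$ instead. The new proximal map agrees with the old one whenever the old output lies in the ball. Every data sequence satisfying (A5) therefore still satisfies it, and we may assume $\|\Pi_t(y)\|^2\le v$.

Put $\sigma=\sqrt{nv/d}$. With $M$ from Lemma 3, define the deterministic set $J=\{j:M_j\le\sigma d^\delta/2\}$ and the events
$$H_j=\Big\{S_j\le\sigma d^\delta,\ \ \sum_{t\le\zeta}|\langle e_j,z_t\rangle|\le n\sigma d^\delta\Big\}.$$
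We have $\sum_j(\sum_{t\le\zeta}|\langle e_j,z_t\rangle|)^2\le5nv$. Lemma 3 and Markov's inequality thus give
$$\frac{|J^c|}{d}\le\frac{C\log^4d}{d^{2\delta}},\qquad\frac1d\sum_{j\in J}\mathbb P(H_j^c)\le\frac{C\log^4d}{n\,d^{2\delta}}.\tag{A6}$$

**Step 2: A coupling.** Fix $j$. Write
$$\theta=\theta_j,\qquad y_t=a_tz_{t-1}+\eta_tZ_t,\qquad\ell_t=\Pi_t(y_t+\eta_t\theta)-z_t.$$
Then $m_t:=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$ equals $m_t^j(z_{t-1})$, and (A1) gives
$$\|\ell_t\|^2\le\eta_t\langle\theta,\ell_t\rangle\le\eta_t^2\mu^2.\tag{A7}$$

Let $\eta_*=\sigma d^{2\delta}\ge1/d$ and $\rho=(\log d)^{1/4}$. Let $t_0$ be the number of $t\le n$ with $\eta_t>\eta_*$. Call $t\le t_0$ a *drop* if $t=t_0$ or $\eta_{t+1}<\eta_t/\rho$. There are at most $1+\log d/\log\rho$ drops.

Let $x_t$ be the run (1) on the inputs $X_t=Z_t+\theta-h_t$, and put $\Delta_t=x_t-z_t$. Here $h_t$ is the predictable sequence defined recursively by
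$$h_t=a_t\Delta_{t-1}/\eta_t+\theta\,1\{t\text{ is a drop}\}\qquad(t\le t_0\wedge\zeta),$$
and $h_t=0$ afterwards. For $t\le t_0\wedge\zeta$, substitution shows that $\Delta_t=0$ at drops and $\Delta_t=\ell_t$ at all other times.

**Step 3: Large steps.** By (A7), $U_t=\langle\theta,\ell_t\rangle/(\eta_t\mu^2)$ lies in $[0,1]$. Consequently
$$\exp\Big(\delta\log d\sum_{i\le t}U_i-d^\delta\sum_{i\le t}\mathbb E[U_i\mid\mathcal F_{i-1}]\Big)$$
is a supermartingale. On $H_j$, the second sum at time $t_0\wedge\zeta$ is at most $S_j/(\mu\eta_*)\le d^{-\delta}/\mu$. So on $H_j$, outside an event of probability at most $e^{1/\mu}d^{-2}$,
$$\sum_{t\le t_0\wedge\zeta}U_t\le2/\delta.$$
Since $\eta_t\le1$, both $\sum_{t\le t_0\wedge\zeta}\|\Delta_t\|^2$ and $\sum_{t\le t_0\wedge\zeta}|\langle\theta,\Delta_t\rangle|$ are then at most $2\mu^2/\delta$.

If $2\le t\le t_0\wedge\zeta$ and $t-1$ is not a drop, then $\|\Delta_{t-1}\|^2/\eta_t^2\le\rho^2\mu^2U_{t-1}$. On the same event, therefore,
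$$\sum_t\|h_t\|^2\le\bar h:=\frac{4\rho^2\mu^2}{\delta}+2\mu^2\Big(1+\frac{\log d}{\log\rho}\Big)=o(\log d).$$

**Step 4: Small steps.** Consider $t_0<t\le\zeta$. Here $\Delta_{t_0}=0$ and $\|\ell_t\|\le\beta:=\mu\eta_*$. Put
$$u=a_t\Delta_{t-1},\qquad w=\Pi_t(y_t+\eta_t\theta+u)-\Pi_t(y_t+\eta_t\theta).$$
Then $\Delta_t=w+\ell_t$, and (A1) gives
$$\begin{aligned}\|\Delta_t\|^2&\le\|u\|^2-\|u-w\|^2+2\langle u,\ell_t\rangle-2\langle u-w,\ell_t\rangle+\|\ell_t\|^2\\&\le\|\Delta_{t-1}\|^2+2\langle u,\ell_t\rangle+2\|\ell_t\|^2.\end{aligned}$$
Set $\phi_t=(\|\Delta_t\|^2+\beta^2)^{1/2}$. Concavity of the square root gives $\phi_t\le\phi_{t-1}+I_t$, where
$$I_t=\big(\langle u,\ell_t\rangle+\|\ell_t\|^2\big)/\phi_{t-1}.$$
By (A7), $\mathbb E[\|\ell_t\|^2\mid\mathcal F_{t-1}]\le\beta\|m_t\|$. It follows that
$$|I_t|\le2\|\ell_t\|\le2\beta,\qquad\mathbb E[I_t\mid\mathcal F_{t-1}]\le2\|m_t\|,\qquad\mathbb E[I_t^2\mid\mathcal F_{t-1}]\le4\beta\|m_t\|.$$
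Since $e^r\le1+r+r^2$ for $|r|\le1$, we get $\mathbb E[e^{I_t/(2\beta)}\mid\mathcal F_{t-1}]\le e^{2\|m_t\|/\beta}$. The maximal inequality for nonnegative supermartingales shows that, except with probability $d^{-2}$,
$$\|\Delta_t\|\le\beta+4S_j+4\beta\log d\qquad\text{for all }t_0<t\le\zeta.$$
On $H_j$, the right side is at most $\sigma d^{3\delta}$.

**Step 5: The coupled run does not satisfy (A5).** Let $H_j'$ be $H_j$ with the exceptional events of Steps 3 and 4 removed. On $H_j'$, (A2) and $v\ge3\log d$ give
$$\sum_{t\le\zeta}\|\Delta_t\|^2\le2\mu^2/\delta+n\sigma^2d^{6\delta}\le2\mu^2/\delta+vd^{-2\delta}\le v.$$
If $\zeta<n$, then $\sum_{t\le\zeta}\|z_t\|^2>4v$, so the triangle inequality gives $\sum_{t\le\zeta}\|x_t\|^2>v$. Thus any $m\le n$ with $\sum_{t\le m}\|x_t\|^2\le v$ has $m\le\zeta$.

By (A2) and $v\ge b$, we also have $n\sigma\le vd^{-6\delta}$. For any such $m$, therefore,
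$$\sum_{t\le m}\langle\theta,x_t\rangle\le\mu n\sigma d^\delta+2\mu^2/\delta+\mu n\sigma d^{3\delta}<v/16.$$

**Step 6: Change of measure.** Let $h_t'=h_t1\{\sum_{i\le t}\|h_i\|^2\le\bar h\}$, which is predictable, and define
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\sum_{t\le n}\Big(\langle h_t',Z_t\rangle-\tfrac12\|h_t'\|^2\Big).$$
Under $\mathbb Q$, the variables $Z_t+\theta-h_t'$ are i.i.d. $\mathcal N(\theta,I_d)$. On $H_j'$ they equal the inputs $X_t$ of Step 2. Hence $p_j(v)\le\mathbb Q((H_j')^c)$.

Since $\sum_t\|h_t'\|^2\le\bar h$, we have $\mathbb E(d\mathbb Q/d\mathbb P)^{1/\delta}\le e^{\bar h/(2\delta^2)}$. Hölder's inequality gives
$$p_j(v)\le e^{\bar h/(2\delta)}\big(\mathbb P(H_j^c)+Cd^{-2}\big)^{1-\delta}.$$
The first factor is $d^{o(1)}$. By Jensen's inequality, (A6) and $n\le\sqrt d$,
$$\frac nd\sum_{j\in J}p_j(v)\le n^\delta d^{-2\delta(1-\delta)+o(1)}\le d^{-4\delta/3+o(1)}.$$
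Adding $|J^c|/d$ proves the lemma. ∎

**Proof of Theorem 1.** Let $\bar{\mathbb P}$ be the law under which $j$ is uniform and the data follow $\mathbb P_{\theta_j,0}$. Given $j$, all runs have the same distribution. Write $V_{k,t}=\sum_{i=k}^{t-1}\|\hat\theta_{k,i}\|^2$.

Apply Lemma 4 to the runs $k\le n$ at the levels $v=b,2b,4b,\ldots$. By Cauchy–Schwarz, (A5) is impossible for $v>256\mu^2n$, so only $O(\log d)$ levels matter. With $\bar{\mathbb P}$-probability $1-O(d^{-\delta}\log d)$, no run satisfies (A5) at any level. Choosing the smallest level $v\ge V_{k,t}$ then gives
$$\sum_{i=k}^{t-1}\langle\theta_j,\hat\theta_{k,i}\rangle\le\frac b{16}+\frac{V_{k,t}}8\qquad(k\le n,\ 0\le t-k\le n).$$

Let $N_{k,t}=\sum_{i=k}^t\langle\hat\theta_{k,i-1},X_i-\theta_j\rangle$. For each $k$, $\exp(N_{k,t}/2-V_{k,t}/8)$ is a martingale with mean one. Except with probability $n/d$, it follows that $N_{k,t}\le V_{k,t}/4+2\log d$ for all $k\le t\le n$. Combining the two bounds, with $\bar{\mathbb P}$-probability $1-o(1)$,
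$$\log\Lambda_{k,t}\le2\log d+\frac b{16}-\frac{V_{k,t}}8\qquad\text{for all }k\le t\le n.\tag{A8}$$
On this event, $\log\sum_{k\le t}\Lambda_{k,t}\le\frac52\log d+b/16<b$ for all $t\le n$. None of the three procedures has stopped by time $n$. ∎

For Theorem 2 we first bound the noise that an oversized ball lets through. Projection onto an $\ell_1$ ball is coordinatewise soft-thresholding at a common level. That level is positive only if the output lies on the boundary of the ball.

**Lemma 5 (Noise in an oversized ball).** *Fix $K>0$. Let $z_t$ be the run on pure noise with constant step-size $\eta\le d^{-1/2}$ and $\Gamma=\{\|x\|_1\le K\eta d\}$. For $d\ge d_0(K)$ and all $t$, $\mathbb E\|z_t\|^2\le C_K\eta^2d$.*

*Proof.* Put $a=1-\eta$ and $u_t=z_t/\eta$. Then $\|u_t\|_1\le Kd$, and $u_t$ is obtained by soft-thresholding $au_{t-1}+Z_t$ at some level $\lambda_t\ge0$. Let $w=\lceil100(K+1)^2\rceil$. We claim that, for every $s$,
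$$\mathbb P(\lambda_{s+1}+\cdots+\lambda_{s+w}\ge1\mid\mathcal F_s)\ge1/2.$$

To see this, let $f=a^wu_s+\sum_{r=1}^wa^{w-r}Z_{s+r}$. If the sum of the levels is below $1$, then $\|f-u_{s+w}\|_\infty<1$, so $\|f\|_1<(K+1)d$. At least half of the coordinates then satisfy $|f_i|<2(K+1)$. Given $\mathcal F_s$, each $f_i$ is Gaussian with variance at least $wa^{2w}\ge w/2$. It satisfies this inequality with probability at most $4(K+1)/\sqrt{\pi w}\le1/4$. Markov's inequality proves the claim.

Fix $t$, and let $\Sigma_k=\lambda_{t-k+1}+\cdots+\lambda_t$. By the claim, $\Sigma_k$ stochastically dominates a $\mathrm{Bin}(\lfloor k/w\rfloor,1/2)$ variable. Hence $\mathbb P(\Sigma_k<k/(4w))\le Ce^{-ck}$, with constants depending on $K$.

Each coordinate satisfies $(u_{t,i})_+\le((u_{t-1,i})_++Z_{t,i}-\lambda_t)_+$. Iterating this Lindley recursion gives
$$(u_{t,i})_+\le\max_{1\le k\le t}\Big(\sum_{r=t-k+1}^tZ_{r,i}-\Sigma_k\Big)_+.$$
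Split according to whether $\Sigma_k\ge k/(4w)$ and use Cauchy–Schwarz. With $g$ standard normal,
$$\mathbb E(u_{t,i})_+^2\le\sum_{k\ge1}\Big[\mathbb E\big(\sqrt k\,g-k/(4w)\big)_+^2+\sqrt3\,k\,(Ce^{-ck})^{1/2}\Big]\le C_K.$$
The negative parts obey the same bound by symmetry. ∎

**Proof of Theorem 2.** Runs started at the beginnings of disjoint post-change blocks, and followed to the ends of those blocks, are independent of each other and of the pre-change data. For ACM and ASR, and every $n$, this gives
$$\mathcal D(T)\le\frac{n+1}{\inf_{\theta\in\Theta}\mathbb P_{\theta,0}(\log\Lambda_{n+1}>b)}.\tag{A9}$$

Fix $\alpha\in(0,1/16)$, and let constants depend on $\alpha$ as well. Take
$$K=\frac{A(1+\mu^2)}{2\alpha\mu^2},\qquad\frac1d\le\eta\le\frac1{\sqrt d},\qquad R=K\eta d.$$
Put $a=1-\eta$ and $p_t=1-a^t$. For $\theta\in\Theta$, let $x_t$ be the run on $\theta+Z_t$, let $z_t$ be the run on $Z_t$, and put $\Delta_t=x_t-z_t$.

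Nonexpansiveness gives $\|\Delta_t\|\le a\|\Delta_{t-1}\|+\eta\mu$, so $\|\Delta_t\|\le\mu p_t$. The law of $z_t$ is invariant under sign changes and permutations of coordinates. Hence $\mathbb Ez_t=0$, and Lemma 5 gives $\mathbb E\langle\theta,z_t\rangle^2\le C\eta^2$.

Let $y_t=ax_{t-1}+\eta(\theta+Z_t)$, and let $\lambda_t$ be the level at which it is soft-thresholded. Then
$$\|y_t\|^2\ge\|x_t\|^2+2R\lambda_t,\qquad\mathbb E\|y_t\|^2\le a\,\mathbb E\|x_{t-1}\|^2+\eta\mu^2+\eta^2d.$$
A discounted sum of these inequalities telescopes to
$$2R\sum_{s\le t}a^{t-s}\mathbb E\lambda_s\le(\mu^2+\eta d)p_t.$$
Since $|\langle\theta,y_s-x_s\rangle|\le A\lambda_s$ and $\eta d\ge1$,
$$\mathbb E\langle\theta,\Delta_t\rangle=\mathbb E\langle\theta,x_t\rangle\ge\mu^2p_t-\frac{A(\mu^2+\eta d)}{2R}\,p_t\ge(1-\alpha)\mu^2p_t.\tag{A10}$$

Let $G=\mu^2\sum_{t\le n}p_t$. We have $\|x_t\|^2\le(1+\alpha)\mu^2p_t+2\|z_t\|^2/\alpha$, and so
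$$\log\Lambda_{n+1}\ge(1-\alpha)G/2-D,$$
where
$$D=\sum_{t\le n}\Big(\mu^2p_t-\langle\theta,\Delta_t\rangle+|\langle\theta,z_t\rangle|+\frac{\|z_t\|^2}\alpha\Big)+\Big|\sum_{t\le n}\langle x_t,Z_{t+1}\rangle\Big|\ge0.$$
The martingale in the last term has variance at most $2G+Cn\eta^2d$. By (A10), Lemma 5 and $\eta\le\eta^2d$,
$$\mathbb ED\le\alpha G+C\big(n\eta^2d+\sqrt G+1\big).\tag{A11}$$

*(i)* Take $\alpha=1/20$, and put
$$\eta_0=\min\{(b/d^2)^{1/3},d^{-1/2}\},\qquad n_0=\max\{b,(bd)^{1/3}\}.$$
These satisfy $n_0\eta_0^2d=b$ and $\min\{1,n_0\eta_0\}=\eta_0^2d$. For a small constant $r>0$, let $\eta=r\eta_0$ and $n=\lceil n_0/r\rceil$. Then $\eta\ge1/d$ for large $d$. Concavity of $p_t$ gives
$$G\ge\tfrac14\mu^2n\min\{1,n\eta\}\ge\tfrac14\mu^2n\eta_0^2d\ge\frac{\mu^2b}{4r}.$$
In particular, $n\eta^2d\le4r^2G/\mu^2$. For sufficiently small $r$, we have $G>4b$, and (A11) gives $\mathbb ED\le G/10$. With probability at least $1/2$, then, $D\le G/5$ and $\log\Lambda_{n+1}\ge G/4>b$. Apply (A9).

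*(ii)* Take
$$\eta=\big(\sqrt d\,\min\{b,d\}\big)^{-1/2},\qquad n=\Big\lceil\frac{2b}{\mu^2(1-4\sqrt\alpha)}\Big\rceil.$$
Then $\eta^2d\to0$ and $n\eta\to\infty$. Thus $G=(1-o(1))\mu^2n$ and $\mathbb ED\le(\alpha+o(1))G$. With probability at least $1-\sqrt\alpha-o(1)$, we have $D\le\sqrt\alpha\,G$, and hence $\log\Lambda_{n+1}\ge(1-3\sqrt\alpha)G/2>b$. Apply (A9), and let $\alpha$ tend to zero sufficiently slowly. ∎

**Proof of Theorem 3.** Put $b=(\log\gamma)/100$ and $n=\lfloor d^{-\varepsilon/2}(bd)^{1/3}\rfloor$. It suffices to show that $\bar{\mathbb P}(T\le n)<1/2$. Suppose otherwise. Then (A8) and $T\le n$ hold together with probability at least $1/4$, which forces $b'<b$.

Since $\Lambda_{t,t}=1$ and $b'\ge1$, an alarm at time $t\le n$ requires $\Lambda_{k,t}\ge1/n$ for some $k<t$. By (A8), this gives $\|\hat\theta_{k,k}\|^2\le V_{k,t}\le8b$.

Let $\Pi$ be the projection onto $\Gamma$, and put $g(w)=\|\Pi(\eta_1w)\|$. This function is $1$-Lipschitz. A union bound over $k$ gives $\mathbb P(g(Z)\le\sqrt{8b}+\mu)\ge1/(4n)$. By Gaussian concentration, each tail of $g(Z)-\mathbb Eg(Z)$ at distance $u$ is at most $e^{-u^2/2}$. Therefore
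$$\mathbb Eg(Z)\le5\sqrt b,\qquad\mathbb P\big(g(Z)>7\sqrt b\big)\le e^{-2b}.$$

We also have $\|\Pi(\eta w)\|\le g(w)$ for $0<\eta<\eta_1$. Indeed, let $x=\Pi(\eta w)$ and $x'=\Pi(\eta_1w)$. Optimality of $x$ and (A1) give $\|x'\|^2-\|x\|^2\ge2\eta\langle w,x'-x\rangle\ge0$.

Let $N=\lceil4e^b\rceil$, and let $\mathbb Q$ have density $\Lambda_N$ with respect to $\mathbb P_\infty$. Under $\mathbb Q$, the variables $W_t=X_t-\hat\theta_{t-1}$, $t\le N$, are i.i.d. standard Gaussian, and $1/\Lambda_t$ is a martingale. Moreover $\hat\theta_t=\Pi(\hat\theta_{t-1}+\eta_tW_t)$, so
$$\|\hat\theta_t\|\le\|\hat\theta_{t-1}\|+g(W_t),\qquad\log\frac{\Lambda_t}{\Lambda_{t-1}}=\tfrac12\|\hat\theta_{t-1}\|^2+\langle\hat\theta_{t-1},W_t\rangle.$$
With $\mathbb Q$-probability $1-o(1)$, for all $t\le N$,
$$g(W_t)\le7\sqrt b,\qquad|\langle\hat\theta_{t-1},W_t\rangle|\le2\sqrt b\,\|\hat\theta_{t-1}\|,\qquad\log\Lambda_t\ge-b.$$

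Let $\tau'=\inf\{t:\log\Lambda_t>b\}$, which is at least $2$. On the event just described, an estimate of norm above $5\sqrt b$ forces a crossing at the next step. If also $\tau'\le N$, it follows that $\|\hat\theta_{\tau'-2}\|\le5\sqrt b$, then $\|\hat\theta_{\tau'-1}\|\le12\sqrt b$, and finally $\log\Lambda_{\tau'}\le97b$. There are two cases.

If $\mathbb Q(\tau'\le N)\ge1/2$, then
$$\mathbb P_\infty(\tau'\le N)=\mathbb E_{\mathbb Q}[1/\Lambda_{\tau'};\tau'\le N]\ge e^{-97b}/4.$$

Otherwise, $\mathbb E_\infty[\Lambda_t;\Lambda_t\le e^b]\ge1/2$ for every $t\le N$. The variable $\sum_{k\le N}\Lambda_{k,N}1\{\Lambda_{k,N}\le e^b\}$ then has $\mathbb P_\infty$-mean at least $N/2$ and is at most $Ne^b$. It therefore exceeds $e^b$ with probability at least $e^{-b}/4$.

In both cases, the runs started within a block of $N$ samples trigger an alarm in that block with $\mathbb P_\infty$-probability at least $e^{-97b}/4$. Disjoint blocks are independent, so $\mathbb E_\infty T\le4Ne^{97b}<e^{100b}=\gamma$. This is a contradiction. ∎

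**Proof of Corollary 2.** For the lower bound, take $b=\max\{3\log d,\ d^{\varepsilon-1}N^3\}=o(N)$, and use the proof of Theorem 1 with $\varepsilon/3$ in place of $\varepsilon$. Then $n\ge N$. With $\bar{\mathbb P}$-probability $1-o(1)$,
$$\mu^2N-\sum_{t\le N}\|\hat\theta_t-\theta_j\|^2=\sum_{t\le N}\big(2\langle\theta_j,\hat\theta_t\rangle-\|\hat\theta_t\|^2\big)\le b/8.$$
The left side never exceeds $\mu^2N$, so its expectation is at most $o(N)$.

For the upper bound, use the scheme of Theorem 2(ii) with $b=N$. By (A10) and $\|\Delta_t\|\le\mu p_t$, we have $\mathbb E\|\Delta_t-p_t\theta\|^2\le2\alpha\mu^2$. Lemma 5 then gives
$$\mathbb E\|x_t-\theta\|^2\le3\big(2\alpha\mu^2+\mu^2(1-\eta)^{2t}+C\eta^2d\big).$$
Sum over $t\le N$, use $N\eta\to\infty$ and $\eta^2d\to0$, and let $\alpha$ tend to zero sufficiently slowly. ∎
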